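# The Price of Reliability in Energy Demand Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A power company that buys demand response (DR) wants to miss its reduction target $M$ with probability at most $\delta$, and to pay as little as possible. We determine how much it must overpay when risk-neutral consumers have private costs, hidden effort and independent reductions, and a fallback generator costs $R$. The benchmark is a fully informed buyer who must reach $(1+\varepsilon)M$ with failure probability $\delta^{1+\eta}$, without its most valuable consumer. Here $\varepsilon,\eta\in(0,1]$ and $\delta^\eta\le1/e$.

We give a truthful mechanism that always meets the reliability requirement. Its expected expense is at most $6(1/\varepsilon+1/\eta)$ times the benchmark, plus a term that is $\delta^{\eta/2-o(1)}R$ as $\delta\to0$. The bound holds for any number of consumers and any finitely supported distributions. For small fixed margins and $\delta\to0$, both the factor and the exponent are optimal up to constants, among mechanisms that are truthful, individually rational and reliable for every random seed. In the same sense, penalties exponential in the size of a contract are necessary and sufficient. We do not know how to run the mechanism efficiently, but a pseudo-polynomial variant attains the same factor against plans that survive the loss of any two consumers.

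## 1 Introduction

Demand response can replace a standby generator only if it is both dependable and cheaper. These requirements conflict. The grid cannot see how consumers prepare, so it needs penalties to make them dependable. It does not know their costs, so it must pay them a premium for reporting honestly. When many consumers are each needed to reach the target, the premiums can exceed the cost of the generator.

**The DR-VCG mechanism.** Meir, Ma and Robu [2017] let consumers bid on a published set of penalty contracts. Their DR-VCG mechanism minimizes the sum of bids and pays VCG rewards. It is truthful, and for suitable contracts the sum of bids bounds the failure probability. They compare its expenses with those of a deployed program, mainly by simulation. They leave open how contracts should be chosen, and how reliability, penalties and expenses constrain one another.

**Contribution.** We answer these questions in the worst case, for risk-neutral agents with independent reductions and a fallback of cost $R$. Our mechanism, DR-RM, draws a *random margin* of safety and charges each agent for the risk of shortfall given her own reduction. It always meets the reliability requirement.

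The table compares its expected expense with the full-information benchmark $OPT$ described above. The $o(1)$ terms are for $\delta\to0$, with the margins, the factor and $\ell/M$ fixed.

| | DR-RM | Lower bound |
|---|---|---|
| Factor on $OPT$ | $6(1/\varepsilon+1/\eta)$ | $(1/\varepsilon+1/\eta)/120$ |
| Additive term | $\delta^{\eta/2-o(1)}R$ | $\delta^{12\eta+o(1)}R$ |
| Worst net penalty on a contract of size $\ell$ | $\delta^{-4\ell/(\varepsilon M)}R$ | $\delta^{-\ell/(4\varepsilon M)+o(1)}R$ |

The lower bounds cover all mechanisms that are truthful, individually rational and reliable for every random seed. The first and third assume an additive term of at most $R/4$. The second assumes $\varepsilon,\eta\le1/50$, and the third takes $\varepsilon M/\ell$ to be an integer.

The second row rules out any purely multiplicative guarantee. The third gives a worst-case justification for the suggestion of Meir et al. that penalties should grow superlinearly with contract size. We also show that no choice of contracts gives DR-VCG a comparable guarantee.

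**Related Work.** Ma et al. [2016; 2017] give truthful mechanisms that meet a reliability target for more restricted types. To our knowledge, neither they nor later work on DR bound worst-case expense against a full-information optimum under a reliability constraint.

Overpayment for certain delivery is the subject of frugal mechanism design [Archer and Tardos, 2007; Karlin et al., 2005] and of budget-feasible mechanism design [Singer, 2010]. The closest result is that of Neogi et al. [2025]. They control VCG payments to multi-dimensional sellers, and also use a benchmark that removes one seller. They obtain a constant fraction of an XOS value within a given budget. Here delivery is uncertain, effort is hidden, and the requirement must be met in full.

Our incentive argument follows Porter et al. [2008]. Convex upper bounds on failure probabilities are standard [Nemirovski and Shapiro, 2006], as is exponential tilting. The use of a random offset to limit the influence of single bidders appears in Goldberg and Hartline [2003].

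## 2 Model

The grid has a target $M>0$ and a tolerance $\delta\in(0,1)$. It can cover the whole target with a *fallback* at cost $R>0$. There is a set $N$ of $n$ risk-neutral agents.

An *action* is a pair $(c,\mu)$, where $c\ge0$ is a cost and $\mu$ is a finitely supported distribution of the reduction on $[0,\infty)$. An agent's private *type* is a finite set of actions. It includes the *idle* action, which costs nothing and reduces nothing. An agent who is not idle is *active*.

A *plan* $a$ specifies one action per agent, and $c(a)$ is its total cost. Given the plan, the reductions $X_i$ are independent. We write $X=\sum_iX_i$ and $X_{-i}=X-X_i$, and let $a_{-i}$ be the plan $a$ with agent $i$ made idle.

### 2.1 Contracts

A *contract* is a reward $r_i$ together with a penalty $F_i(X_i)$. A mechanism receives reported types and a random seed. It recommends a plan, issues contracts, and decides whether to use the fallback. It observes reductions but not actions. We call it *admissible* if the following hold for every seed.

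- **Truthfulness.** Whatever the others report, an agent maximizes her expected utility by reporting her type and following the recommendation.
- **Individual rationality (IR).** This expected utility is nonnegative.
- **Reliability.** Unless the fallback is used, the recommended plan has $\Pr[X<M]\le\delta$.

The *total expense* $TE$ is $\sum_i(r_i-\mathbb E F_i(X_i))$, plus $R$ if the fallback is used. By IR, every term of this sum is nonnegative. An agent's *exposure* is $\sup_xF_i(x)-r_i$, the most she can owe.

**The benchmark.** Fix margins $\varepsilon,\eta\in(0,1]$ and let $L=\ln(1/\delta)$. We assume throughout that $\eta L\ge1$. A plan is *safe* if
$$\Pr[X<(1+\varepsilon)M]\le\delta^{1+\eta}.$$
The first-best cost $FB(N')$ is the least cost of a safe plan using only agents in $N'$, capped at $R$. Our benchmark is
$$OPT=\max_{i\in N}FB(N\setminus\{i\}).$$
For $\rho\ge1$, a mechanism has *guarantee* $(\rho,D)$ if $\mathbb E[TE]\le\rho\cdot OPT+D$ for every population. The expectation is over the seed.

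Removing one agent is needed to exclude monopolies. Suppose the guarantee held against $FB(N)$, with $D\le R/4$. A lone agent who surely reduces $2M$ at cost $R/(4\rho)$ would be hired with probability at least $1/2$. The same agent with cost zero could imitate her, which forces $D\ge R/(8\rho)$.

### 2.2 The DR-RM Mechanism

For real $t$, define
$$M_t=(1+\varepsilon t/2)M,\qquad V_t=R\,\delta^{-1-\eta t/2},\qquad \theta^*=\frac{4L}{\varepsilon M}.$$
Let $g(u)=e^u$ for $u\le0$ and $g(u)=1+u$ for $u\ge0$. The *risk* of a plan at margin $t$ is
$$\Lambda_t(a)=V_t\,\mathbb E\big[g(\theta^*(M_t-X))\big].$$
The function $g$ is convex and continuously differentiable, with $0<g'\le g$. Hence
$$\frac{\eta L}{2}\,\Lambda_t(a)\le\frac{d}{dt}\Lambda_t(a)\le3L\,\Lambda_t(a).\tag{1}$$
Let
$$W(t)=\min\Big\{R,\ \min_a\big(c(a)+\Lambda_t(a)\big)\Big\},$$
and define $W_{-i}(t)$ in the same way over plans in which $i$ is idle. The mechanism computes all of these from the reports.

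1. Draw $t$ uniformly from $[0,1]$.
2. If $W(t)=R$, use the fallback, leave everyone idle and sign no contracts.
3. Otherwise recommend a plan $a$ that attains $W(t)$. Give each active agent the contract
$$r_i=W_{-i}(t)-c(a_{-i}),\qquad F_i(x)=V_t\,\mathbb E\big[g(\theta^*(M_t-x-X_{-i}))\big].$$

The expectation in $F_i$ uses the others' reported distributions. No agent's payment depends on what the others actually deliver.

**Example 1 (Why randomize).** Suppose $k$ agents each surely reduce $M/k$ for free, and two more each surely reduce $2M$ at cost $1<R$. Then $OPT=1$. Ordinary VCG with target $M$ pays $k$, since every small agent is pivotal. A fixed higher target has a similar bad population. Now draw the target uniformly from $[M,(1+\varepsilon/2)M]$. However many small agents there are, each is pivotal only when the target falls in a window of length $M/k$. This has probability at most $2/(\varepsilon k)$.

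## 3 Analysis

**Complexity.** DR-RM optimizes over all plans, and we know no efficient way to do so. We therefore also consider a variant, DR-EXP. It replaces $g(u)$ by $e^u$, and replaces $\theta^*$ by a rate
$$\theta\in\Theta=\{j/(2M):j=0,1,\dots,\lceil8L/\varepsilon\rceil\}.$$
The rate is optimized together with the actions, and we treat it as part of the plan. Penalties then have the simple form $F_i(x)=f_ie^{-\theta x}$.

**Proposition 1.** *If costs are integers, DR-EXP uses a number of arithmetic operations and exponentiations polynomial in the size of the reports, $R$ and $L/\varepsilon$.*

*Proof.* For fixed $\theta$, the risk is $V_te^{\theta M_t}\prod_i\mathbb Ee^{-\theta X_i}$. Dynamic programming over the agents finds the least product for each total cost up to $R$. Repeat this for each $\theta$, and with each agent removed. ∎

### 3.1 Incentives

**Theorem 2.** *DR-RM and DR-EXP are admissible. The expected utility of agent $i$ is $W_{-i}(t)-W(t)$.*

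*Proof.* Fix $t$ and the others' reports, and compute $W(t)$ with the true type of $i$. Suppose some report earns her a contract under plan $a$, and she then takes any of her true actions. Let $a'$ be $a$ with that action substituted. Her expected penalty is $\Lambda_t(a')$, so her utility is
$$W_{-i}(t)-c(a')-\Lambda_t(a')\le W_{-i}(t)-W(t).$$
Without a contract she gets at most $0\le W_{-i}(t)-W(t)$. Reporting truthfully and following the recommendation attains the bound. This includes the case of no contract, where $W_{-i}(t)=W(t)$.

For reliability, $g(u)\ge1$ for $u\ge0$, so $\Lambda_t(a)\ge(R/\delta)\Pr[X<M]$. The fallback is used unless $\Lambda_t(a)<R$. ∎

## 4 Reliability and Expenses

Let $\Delta=(8L/\varepsilon)\,\delta^{\eta/2}R$. Our main result is the following.

**Theorem 3.** *For every population, DR-RM satisfies*
$$\mathbb E[TE]\le6\Big(\frac1\varepsilon+\frac1\eta\Big)(OPT+\Delta).$$

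### 4.1 Bounding the expense

In Example 1 an agent's size determined how often she was pivotal. An uncertain agent has no obvious size, since she may contribute capacity, reliability or both. The next lemma measures her by how far the margin must be lowered to make up for her absence. The sum of these sizes has a bound that does not depend on $n$.

**Lemma 4.** *For every plan $a$ and every $\tau\ge0$ there are numbers $s_i\ge0$ such that $\Lambda_{\tau-s_i}(a_{-i})\le\Lambda_\tau(a)$ for all $i$, and*
$$\sum_is_i\le\frac2\varepsilon+\frac2\eta+2\tau+\frac{2}{\eta L}\ln^+\frac{4R}{\eta\,\Lambda_\tau(a)},$$
*where $\ln^+=\max\{\ln,0\}$.*

*Proof.* Set
$$\lambda=\frac{\eta L}{\varepsilon M},\qquad v_i=-\ln\mathbb Ee^{-\lambda X_i},\qquad s_i=\frac{2v_i}{\eta L}.$$
Then $V_{\tau-s_i}=e^{-v_i}V_\tau$ and $M_{\tau-s_i}=M_\tau-v_i/\lambda$.

Let $\mu_i$ be the law of $X_i$, and let $\nu_i$ have density $e^{v_i-\lambda x}$ with respect to $\mu_i$. Then $\mu_i\ge e^{-v_i}\nu_i$. Since $\mathbb E_{\nu_i}e^{\lambda x}=e^{v_i}$, Jensen's inequality shows that $\nu_i$ has mean at most $v_i/\lambda$. As $g$ is positive, increasing and convex,
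$$\Lambda_\tau(a)\ge V_\tau e^{-v_i}\,\mathbb E\big[g(\theta^*(M_\tau-v_i/\lambda-X_{-i}))\big]=\Lambda_{\tau-s_i}(a_{-i}).$$

To bound the sum, note that $g(u)\le Ke^{u/K}$ for all $u$ and all $K\ge1$. Take $K=\theta^*/\lambda=4/\eta$. By independence,
$$\Lambda_\tau(a)\le\frac4\eta\,V_\tau\exp\Big(\lambda M_\tau-\sum_iv_i\Big).$$
Therefore
$$\sum_iv_i\le\frac{\eta L}{\varepsilon}+L+\eta L\tau+\ln\frac{4R}{\eta\,\Lambda_\tau(a)}.$$
Multiplying by $2/(\eta L)$ completes the proof. ∎

*Proof of Theorem 3.* Let $B=OPT+\Delta$.

**Step 1: safe plans have small risk.** The quantity $g(\theta^*(M_1-X))$ is always at most $1+6L/\varepsilon$. When $X\ge(1+\varepsilon)M$ it is at most $\delta^2\le\delta^{1+\eta}$. So a safe plan has
$$\Lambda_1(a)\le V_1(2+6L/\varepsilon)\,\delta^{1+\eta}\le\Delta.$$
It follows that $W(t)\le W_{-i}(t)\le B$ for all $i$ and all $t\in[0,1]$.

**Step 2: split utilities by cost level.** By Theorem 2, the expense at margin $t$ is at most $W(t)+\sum_i(W_{-i}(t)-W(t))$. Define
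$$T_i(w)=\{t\in[0,1]:W(t)\le w<W_{-i}(t)\}.$$
Writing $|\cdot|$ for Lebesgue measure and exchanging integrals gives
$$\mathbb E[TE]\le B+\int\sum_i|T_i(w)|\,dw.\tag{2}$$
Let $H(t)=\min_a(c(a)+\Lambda_t(a))$. This function is strictly increasing, and Lipschitz on $[0,1]$. Only levels in $I=\{w:H(0)\le w<\min(B,R)\}$ contribute to (2).

**Step 3: one plan for each level.** For $w\in I$, choose a plan $a$ and a margin $\tau$ with $c(a)+\Lambda_\tau(a)=w$ as follows, breaking ties in a fixed order.

- If $w<H(1)$, let $\tau=H^{-1}(w)$ and let $a$ attain $H(\tau)$.
- If $w\ge H(1)$, let $a$ attain $H(1)$. A suitable $\tau\ge1$ exists by (1).

Put $z(w)=\Lambda_\tau(a)$ and take the numbers $s_i$ from Lemma 4.

If $t\le\tau-s_i$, the plan $a_{-i}$ shows that $W_{-i}(t)\le w$. If $\tau<t\le1$, then $W(t)>w$. Thus $T_i(w)\subseteq(\tau-s_i,\tau]\cap[0,1]$. This set has length at most $s_i/\max\{1,\tau\}$. The only case to check is $\tau>\max\{1,s_i\}$, where $1-(\tau-s_i)\le s_i/\tau$. Lemma 4 now gives
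$$\sum_i|T_i(w)|\le\frac2\varepsilon+\frac2\eta+2+\frac2{\eta L}\ln^+\frac{4R}{\eta\,z(w)}.\tag{3}$$

**Step 4: $z(w)$ is rarely small.** We claim that for every $y>0$,
$$|\{w\in I:z(w)\le y\}|\le4Ly.$$
At almost every $\tau\in(0,1)$, the function $H$ is differentiable. There its derivative equals that of $c(a)+\Lambda_\tau(a)$ for any optimal $a$. So (1) gives $H'(\tau)\le3L\,z(H(\tau))$, and levels below $H(1)$ contribute measure at most $3Ly$. For $w\ge H(1)$ we have $z(w)\ge w-H(1)$, so these levels contribute at most $y$. Since $L\ge1$, the claim follows. Consequently
$$\int_I\ln^+\frac{B}{4Lz(w)}\,dw\le\int_0^\infty Be^{-u}\,du=B.$$
Since $B\ge\Delta$ and $1/\eta\le L$, we have $16LR/(\eta B)\le2L\delta^{-\eta/2}$. Hence
$$\int_I\ln^+\frac{4R}{\eta\,z(w)}\,dw\le B\Big(1+\ln(2L)+\frac{\eta L}2\Big)\le B\Big(2L+\frac{\eta L}2\Big).$$
Together with (2) and (3), this yields
$$\mathbb E[TE]\le B\Big(\frac2\varepsilon+\frac6\eta+4\Big)\le6\Big(\frac1\varepsilon+\frac1\eta\Big)B.\qquad∎$$

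Step 1 also shows that $W(t)\le FB(N)+\Delta$. So for every seed, the real cost of effort or fallback exceeds the first-best cost by at most $\Delta$. The factor in Theorem 3 is due entirely to transfers.

### 4.2 Exponential penalty contracts

Let $OPT_2$ be the least cost of a plan that stays safe when any two agents are made idle, capped at $R$.

**Theorem 5.** *For every population with $n\ge2$, DR-EXP satisfies*
$$\mathbb E[TE]\le6\Big(\frac1\varepsilon+\frac1\eta\Big)(OPT_2+50\Delta).$$

The risk used by DR-EXP is a Chernoff bound, which can be far too pessimistic for general distributions. Appendix A.1 shows that it suffices for plans that tolerate the loss of an agent.

### 4.3 The size of penalties

**Proposition 6.** *In DR-RM, an agent whose recommended action reduces at most $\ell$ has exposure at most*
$$\big(\delta^{-4\ell/(\varepsilon M)}-1\big)\min\{R,\ OPT+\Delta\}.$$

*Proof.* The penalty is largest at $0$. Since $g'\le g$, we have $F_i(0)\le e^{\theta^*\ell}\,\mathbb EF_i(X_i)=e^{\theta^*\ell}\Lambda_t(a)$. By IR, $r_i\ge\Lambda_t(a)$. Finally, $\Lambda_t(a)\le W(t)\le\min\{R,OPT+\Delta\}$. ∎

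## 5 DR-RM vs. Other Mechanisms

### 5.1 DR-VCG

Allow DR-VCG any finite set of contracts with nonnegative penalties, and any family of valid assignments fixed before bidding. An agent's bid on a contract is her least possible cost plus expected penalty. The mechanism chooses the valid assignment with the lowest sum of bids. The fallback competes with a bid of $R$.

**Proposition 7.** *If such a mechanism is reliable on all populations, then it uses the fallback on populations where $OPT/R$ is arbitrarily small. Hence any guarantee $(\rho,D)$ for it has $D\ge R$.*

*Proof.* Take $n=2k+1$. If all agents have only the idle action, the fallback must win. So every valid assignment has $\sum_iF_i(0)\ge R$.

Now let $p=1-\delta^{1/k}$. Give each agent an action of cost $2pR/k$ that reduces $2M$ with probability $p$, and nothing otherwise. Any $2k$ active agents form a safe plan, so $OPT\le4pR$. Reliability requires at least $k$ active agents. An assignment that induces this has sum of bids at least $2pR+(1-p)R>R$. So the fallback wins, while $p\to0$ as $k\to\infty$. ∎

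### 5.2 Lower bounds for all admissible mechanisms

**Theorem 8.** *Suppose an admissible mechanism has guarantee $(\rho,D)$ with $D\le R/4$.*

1. *Then $\rho\ge(1/\varepsilon+1/\eta)/120$.*
2. *Let $k\ge1$ be an integer and $\ell=\varepsilon M/k$. For some population and seed, an agent who can reduce at most $\ell$ has exposure at least*
$$\Big(\frac{\ell}{16\rho M}\,\delta^{-\ell/(4\varepsilon M)}-\frac12\Big)R.$$

*Proof.* (1) Take $n=k+2$ agents, each with one active action. We use two constructions.

- $k=\lfloor1/\varepsilon\rfloor$, and the action surely reduces $M/k$.
- $k=\lfloor1/\eta\rfloor$, and the action reduces $2M$ with probability $1-\delta^{1/k}$, and nothing otherwise.

In both, any $k+1$ active agents form a safe plan, and reliability requires at least $k$.

Let $c=R/(12\rho)$. For $Q\subseteq N$, let population $Q$ have cost $c$ for agents in $Q$ and cost $0$ for the rest. If $|Q|=3$, then $\mathbb E[TE]\le R/2$. So with probability at least $1/2$ the fallback is not used, and then some member of $Q$ is active.

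If $|Q|=2$, an agent $i\notin Q$ can report cost $c$. By IR and truthfulness, her utility is at least $c$ times the probability that she is active in population $Q\cup\{i\}$. Averaging over pairs, some pair has
$$\mathbb E[TE]\ge\frac c2\binom n3\Big/\binom n2=\frac{ck}6.$$
The guarantee bounds this by $2\rho c+R/4=5\rho c$, so $\rho\ge k/30$. The larger of the two values of $k$ is at least $(1/\varepsilon+1/\eta)/4$.

(2) Take $n=\lceil(1+\varepsilon)M/\ell\rceil+1$, so that $n<M/\ell+k+2\le4M/\ell$. Each agent can surely reduce $\ell$ at cost $c=R/(4\rho n)$. For free, she can reduce $\ell$ with probability $1-q$ and nothing otherwise, where $q=\delta^{1/(k+3)}$.

Since $OPT\le nc$, some seed has $TE\le R/2$, and so avoids the fallback. If no agent took her costly action, the target would be missed with probability at least $q^{k+2}>\delta$. So some agent $i$ takes it. She must weakly prefer it to her free action, which means $q(F_i(0)-F_i(\ell))\ge c$. Also $r_i-F_i(\ell)\le R/2$. Her exposure is thus at least $c/q-R/2$. The bound follows from $k+3\le4k$. ∎

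One might expect the fallback cost to be irrelevant when cheap safe plans exist without any given agent. This is false.

**Theorem 9.** *There is an absolute constant $\kappa>0$ such that, for $\varepsilon,\eta\le1/50$, every admissible mechanism with guarantee $(\rho,D)$ has*
$$D\ge\kappa\,\rho^{-10}\,\delta^{12\eta}R.$$

The obstacle is coordination. The target can be met by adding up certain reductions or by pooling uncertain ones, but an even mix of the two may fail. When prices can lie on widely different scales, the grid cannot steer enough agents to the same choice. The proof is in Appendix A.2.

## 6 Discussion

Margins in capacity and reliability limit the market power of consumers. The overpayment is inversely proportional to the smaller margin, and does not grow with the population. The capacity margin also controls penalties: the worst-case exposure is exponential in the ratio of contract size to spare capacity.

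These results have limits. The constants are loose, and $\Delta$ is negligible only when $\delta^\eta$ is very small. Both mechanisms ask agents to report distributions, which DR-VCG avoids. Independence and risk neutrality are used throughout, and the penalties required by Theorem 8 make the latter a strong assumption. It remains open whether the guarantee against $OPT$ can be attained in polynomial time, and what is achievable when penalties are capped.

## A Proofs

### A.1 Exponential contracts

Write $M'=(1+\varepsilon)M$ and $\delta'=\delta^{1+\eta}$.

**Lemma 10.** *If $\Pr[X_{-j}<M']\le\delta'$ for every $j$, then some $\theta\in\Theta$ has $\mathbb Ee^{\theta(M_1-X)}\le400(L/\varepsilon)\delta'$.*

*Proof.* It suffices to find $\theta\in[0,\theta^*]$ that satisfies the bound with $185$ in place of $400$. Rounding up to $\Theta$ then costs a factor of at most $e^{M_1/(2M)}\le e^{3/4}$.

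For a given $\theta$, put $v_j=-\ln\mathbb Ee^{-\theta X_j}$ and $v=\sum_jv_j$. We must bound $e^{\theta M_1-v}$. Let $\nu_\theta$ be the product law with density $e^{v-\theta X}$ with respect to the original law.

Suppose first that $\nu_{\theta^*}(X<M')\le1/2$. Then $1/2\le\nu_{\theta^*}(X\ge M')\le e^{v-\theta^*M'}$, so $e^{\theta^*M_1-v}\le2\delta^2\le2\delta'$.

Otherwise, since $\nu_0(X<M')\le\delta'<1/2$, continuity gives a $\theta$ with $\nu_\theta(X<M')=1/2$. If $v\ge\theta M_1+2L$ we are done, so assume $v<8L/\varepsilon$.

Partition the agents into blocks. Start from singletons, and repeatedly merge two blocks whose $v_j$ sum to at most $1$. At the end, at most one block has sum at most $1/2$. So the number of blocks is $b\le2v+1\le17L/\varepsilon$.

Draw independent samples $(X_j)$ and $(X'_j)$ from $\nu_\theta$. With probability $1/4$, the first has total below $M'$ and the second does not. Change the first into the second one block at a time. Every intermediate vector has law $\nu_\theta$. So for some block $G$, the event
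$$\mathcal E=\Big\{X<M'\le\sum_{j\notin G}X_j+\sum_{j\in G}X'_j\Big\}$$
has probability at least $1/(4b)$. We bound this probability from above.

- If $G=\{j\}$, then $\mathcal E$ implies $X_{-j}<M'\le X_{-j}+X'_j$. On this event, the vector with $X'_j$ in place of $X_j$ has density at most $e^{v-\theta M'}$. So $\Pr[\mathcal E]\le e^{v-\theta M'}\delta'$.
- Otherwise $\sum_{j\in G}v_j\le1$. On $\mathcal E$, the joint density of $(X_j)_{j\in N}$ and $(X'_j)_{j\in G}$ is at most $e^{v+1-\theta M'}$. Since $\mathcal E$ implies $X<M'$, we get $\Pr[\mathcal E]\le e^{v+1-\theta M'}\delta'$.

In both cases, $e^{\theta M_1-v}\le e^{\theta M'-v}\le4eb\,\delta'\le185(L/\varepsilon)\delta'$. ∎

*Proof of Theorem 5.* Let $B=OPT_2+50\Delta$. If $OPT_2<R$, let $a$ attain it, and apply Lemma 10 to each $a_{-i}$. This gives $W_{-i}(1)\le B$, which is trivial if $OPT_2=R$.

Steps 2–4 of Theorem 3 use only this bound, $B\ge\Delta$, Theorem 2, inequality (1) and Lemma 4. It remains to verify the last two for DR-EXP.

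Set $\beta=(\eta L+\theta\varepsilon M)/2$ and $v_i=-\ln\mathbb Ee^{-\theta X_i}$. Then
$$\Lambda_t(a)=R\exp\Big(L+\theta M+\beta t-\sum_iv_i\Big).$$
Inequality (1) holds because $\eta L/2\le\beta\le3L$. With $s_i=v_i/\beta$, we have $\Lambda_{\tau-s_i}(a_{-i})=\Lambda_\tau(a)$ and
$$\sum_is_i=\tau+\frac{L+\theta M+\ln(R/\Lambda_\tau(a))}{\beta}.$$
Since $\beta\ge\max\{\eta L,\theta\varepsilon M\}/2$, this satisfies the bound in Lemma 4. ∎

### A.2 The additive term is necessary

*Proof of Theorem 9.* Let $m=3^{15}$ and $\Gamma=10m\rho$. Put
$$H_1=\Gamma^8,\qquad H_2=4\delta^{-12\eta}H_1,\qquad H_3=\Gamma H_2,$$
and choose the unit of money so that $R=\Gamma H_3$. We assume $D\le1/(2m)$ and derive a contradiction. This proves the theorem with $1/\kappa=8m(10m)^{10}$.

**Menus.** Fix the seed and the reports of all agents except $i$. Let $U_i(\mu)$ be the supremum, over her reports, of her expected net payment when her reduction has law $\mu$. By truthfulness, $U_i$ is finite, her recommended action maximizes $U_i(\mu)-c$ over her type, and she is paid $U_i(\mu)$ for that action in expectation. This is the standard taxation principle. As a supremum of linear functions, $U_i$ is convex. By IR, her cost and her utility are each at most $TE$.

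**Actions.** There are two *kinds* of action, each measured in units.

- $\mathrm{sure}(k)$ reduces $3\varepsilon kM$ with certainty.
- $\mathrm{risky}(k)$ reduces $2M$ with probability $1-\delta^{3\eta k}$, and nothing otherwise.

All our populations contain the same *background* agents. Each has one free active action of at most one unit. Together they offer $(1-47\varepsilon)/(3\varepsilon)$ sure units and $(1-47\eta)/(3\eta)$ risky units.

A plan is safe if it exceeds the background total by $16$ units of one kind. If it exceeds each total by at most $15\frac13$ units, it is unreliable. In that case sure reductions total at most $(1-\varepsilon)M$, and all risky actions fail together with probability at least $\delta^{1-\eta}>\delta$.

**Populations.** There are seven *small* agents $j=1,\dots,7$. Each can take $\mathrm{sure}(2)$ or $\mathrm{risky}(2)$ at price zero. Each also has two *upgrades*, $\mathrm{sure}(3)$ and $\mathrm{risky}(3)$, with separate prices from $\{0,\Gamma^j,H_3\}$. The cost of an action is its price plus a surcharge, which serves to break ties. The surcharge lies in $[0,1/7]$ and depends only on the agent and the kind.

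There is also a *leader*, who has one of three types:

- $A_0$: $\mathrm{risky}(4)$ at cost $H_2$.
- $A_s$: $\mathrm{risky}(4)$ for free, or $\mathrm{sure}(4)$ at cost $H_1$.
- $A_r$: $\mathrm{sure}(4)$ for free, or $\mathrm{risky}(4\frac13)$ at cost $H_1$.

For fixed surcharges this gives $m$ populations. Let $c_0=H_2$ for type $A_0$, and $c_0=0$ for the other types. If a small or background agent is removed, the rest have a safe plan using the leader and no upgrades. If the leader is removed, two upgrades of one kind suffice. Therefore
$$OPT\le1+\max\{c_0,\ \text{least total price of two upgrades of one kind}\}.\tag{4}$$

**Fixing the seed.** Draw the fourteen surcharges independently from a fine finite grid. The sum of $TE/(\rho\,OPT+1/(2m))$ over the $m$ populations has expectation at most $m$. So with probability at least $1/2$, every population has $TE\le2m\rho\,OPT+1$.

An agent's menu does not depend on her own surcharges. So for a fine enough grid, with probability above $1/2$, no small agent in any population has a tie among her best sure action, her best risky action and idleness.

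Fix a seed and surcharges for which both events hold. Then for $y\ge1$,
$$OPT\le2y+1\quad\Longrightarrow\quad TE<\Gamma y.\tag{5}$$
Taking $y=H_3$ shows that the fallback is never used.

For nonempty $P,Q\subseteq\{1,\dots,7\}$, let $(P,Q,A)$ be the following population. The leader has type $A$. Agent $j$'s sure upgrade has price $\Gamma^j$ if $j\in P$, and her risky upgrade has price $\Gamma^j$ if $j\in Q$. All other upgrades have price $H_3$. We use $A=A_0$ only when $|P|=|Q|=1$.

**Step 1: the leader is active, and at least six small agents use her kind.** Let $p=\min P$, let $j\ne p$, and put $y=\max\{\Gamma^p,c_0\}$. If the price of $j$'s sure upgrade were zero, then (4) and (5) would give $TE<\Gamma y$. Her menu does not depend on this price. So that upgrade is worth less than $\Gamma y$ to her before its price is subtracted. Its actual price is at least $\Gamma y$, and by IR she does not take it.

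Thus at most one sure upgrade is used, and likewise at most one risky upgrade. The small agents supply at most $15$ units of each kind, so the leader must be active. If at most five small agents used her kind, they and she would supply at most $10+1+4\frac13=15\frac13$ units of it. The plan would be unreliable.

**Step 2: the leader strongly favors one kind.** Fix $P=\{p\}$ and $Q=\{q\}$, and let $U$ be the leader's menu. She is active with type $A_0$, so $U(\mathrm{risky}(4))-U(\mathrm{idle})\ge H_2$. The law of $\mathrm{risky}(4)$ is a mixture of idleness and $\mathrm{risky}(4\frac13)$. Convexity gives
$$U(\mathrm{risky}(4\tfrac13))-U(\mathrm{risky}(4))\ge\frac{\delta^{12\eta}-\delta^{13\eta}}{1-\delta^{12\eta}}\,H_2\ge4(1-1/e)H_1>2H_1.$$
Hence at least one of the following holds.

- $U(\mathrm{sure}(4))-U(\mathrm{risky}(4))>H_1$. Then type $A_s$ takes her sure action, and we call $(p,q)$ a *sure pair*.
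- $U(\mathrm{risky}(4\frac13))-U(\mathrm{sure}(4))>H_1$. Then type $A_r$ takes her risky action, and we call $(p,q)$ a *risky pair*.

**Step 3: coordination fails.** Of the $49$ pairs, at least $25$ have the same label. Suppose they are sure pairs. Then some $q$ forms sure pairs with four values of $p$.

In each of the four populations $(\{p\},\{q\},A_s)$, at most one small agent fails to take a sure action. The four values form six unordered pairs, and each population rules out at most one of these. So there are two values $p\ne p'$ such that $p'$ takes a sure action in $(\{p\},\{q\},A_s)$, and $p$ takes one in $(\{p'\},\{q\},A_s)$.

Consider $(\{p,p'\},\{q\},A_s)$. It differs from $(\{p\},\{q\},A_s)$ only in that the sure upgrade of $p'$ is cheaper. Her menu is unchanged and her preference for the sure kind was strict, so she still takes a sure action. By the same argument, so does $p$.

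However, (4) now gives $OPT\le2\Gamma^7+1$, so $TE<H_1$ by (5). The leader therefore cannot take her sure action, which costs $H_1$. She takes her risky action, and at most five small agents use her kind. This contradicts Step 1.

If instead $25$ pairs are risky, the same argument applies after exchanging the two kinds, $P$ with $Q$, and $A_s$ with $A_r$. ∎
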